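# Counting Exceptions: Two-Variable Possibilistic Defaults over Finite Domains and their Reduction to Classical Entailment

Claude

*Autonomous unpublished manuscript*

## Abstract

Possibilistic logic attaches degrees of necessity to closed formulas. A terminological rule such as "$C$'s are normally $D$'s" is an open formula, and its universal closure is lost as soon as one individual violates it. We study the lexicographic refinement of possibilistic inference in which exceptions to open formulas are counted and interpretations with the same finite domain are compared.

For two-variable logic with counting quantifiers we reduce this inference to classical entailment over finite models. One can compute a single sentence of the same logic whose finite models are, up to auxiliary predicates, exactly the preferred ones. Defaults may concern pairs as well as individuals, and they apply to unnamed objects. Entailment over all finite domains is coN2ExpTime-complete. With three variables it is undecidable, even for quantifier-free defaults built from unary predicates.

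As an application, we obtain decision procedures for finite-domain reasoning with concept and role defaults in terminological logics with number restrictions, inverse roles, and nominals.

## 1 Introduction

Possibilistic logic orders the formulas of a knowledge base by their certainty. Hollunder [11] showed that its entailment problem reduces to classical entailment, and thereby obtained a decidable possibilistic extension of the terminological logic $\mathcal{ALCN}$. His paper ends with the problem of using possibilistic logic for terminological *defaults*. The obstacle he names is that the method of Benferhat, Dubois, and Prade [3] is propositional, whereas a terminological default has a free variable.

Quantifying the variable universally does not help. If one bird is known not to fly, the closed formula "all birds fly" is false in every admissible interpretation and says nothing about the other birds. One has to treat the instances of a default separately, and to prefer interpretations that violate few of them. In the propositional case this is done by the lexicographic refinement of possibilistic inference [2, 15]. It minimizes the number of violated formulas of the highest degree, then of the next degree, and so on. We apply it to the instances of open formulas over a finite domain. As in circumscription, only interpretations with the same domain are compared, and a conclusion must hold whatever the domain is.

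For a given domain this is a finite problem. The difficulty is to treat all finite domains at once. We solve it for $\mathcal C^2$, the two-variable logic with counting quantifiers.

- The preferred models can be described by one computable $\mathcal C^2$ sentence with auxiliary predicates. Nonmonotonic entailment thus becomes classical entailment over finite models (Theorem 3.5).
- The domain sizes at which a $\mathcal C^2$ conclusion holds form a computable ultimately periodic set. Entailment over all finite domains is coN2ExpTime-complete (Corollary 3.6 and Theorem 4.1).
- Entailment becomes undecidable if one admits a third variable, fixed predicates, or incomparable degrees. Unary predicates suffice in each case (Theorems 4.2 and 4.3).

The number of exceptional pairs depends quadratically on the sizes of concepts, so questions about *all* attainable numbers of exceptions lead to Hilbert's tenth problem. Our main observation is that the *optimal* configurations can nevertheless be described by linear conditions.

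There are several earlier approaches to terminological defaults. Baader and Hollunder [1] obtain decidability by applying Reiter's defaults to named individuals only. Rational and lexicographic closures that rank concepts, such as [7], leave the fillers of existential restrictions untouched; Pensel and Turhan [22] repair this for rational closure in $\mathcal{EL}_\bot$. Circumscription reaches all individuals, and Lutz and Manière [18] prove it decidable for $\mathcal C^2$ if only unary predicates are minimized or fixed. Minimizing roles makes it undecidable over unrestricted domains already for $\mathcal{ALC}$ [5], which has motivated weaker, pointwise forms of minimization [8].

The nearest semantics is that of Bienvenu, Bourgaux, and Jean [4]. They count violations of concept inclusions and assertions in logics up to $\mathcal{ALCO}$, and minimize over all domains together, so that the optimum is a single number. In our setting it is a function of the domain size. With only one degree, our preferred models are the most probable worlds of a Markov logic network. Lifted inference for such networks treats one domain size at a time [14, 20, 24].

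Our proof uses two known ideas. One is Pratt-Hartmann's description of $\mathcal C^2$ models by integer programs [23], together with the semilinearity of $\mathcal C^2$ spectra [13]. The other is Lokshtanov's observation that the gradient of a quadratic function is bounded along feasible lattice directions at an integer minimum [17].

Section 2 gives the semantics, Section 3 the reduction, and Section 4 its limits. Section 5 applies the results to terminological logics, including the case in which the degrees are derived from specificity.

## 2 Possibilistic Logic with Open Formulas

An *open possibilistic formula* is a pair $(p,\mathrm N\alpha)$, where $p$ is a function-free first-order formula, possibly with free variables, and $\alpha\in(0,1]$ is rational. It is *strict* if $\alpha=1$ and a *default* otherwise. A *knowledge base* $\Phi$ is a finite multiset of such pairs. Multiplicities serve as weights and are written in binary.

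All interpretations in this paper are finite. The *size* of an interpretation is the cardinality of its domain. An *exception* to $p$ in an interpretation $\omega$ is an assignment to the free variables of $p$ that makes $p$ false. A closed formula thus has one exception or none.

Let $\alpha_1>\dots>\alpha_m$ be the degrees of the defaults in $\Phi$. The *cost* of $\omega$ is the vector $c(\omega)\in\mathbb N^m$ whose $i$-th component is the total number of exceptions to the defaults of degree $\alpha_i$. Vectors are compared lexicographically.

Let $\varphi$ be a sentence, the *evidence*. A *$\varphi$-model* is a model of $\varphi$ and of the universal closures of the strict formulas. We write $\mathrm{opt}_\varphi(n)$ for the least cost of a $\varphi$-model of size $n$, with value $\infty$ if there is none. A $\varphi$-model of size $n$ is *preferred* if its cost is $\mathrm{opt}_\varphi(n)$. For a sentence $\psi$ we define

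- $\varphi\mathrel{|\!\sim}_n\psi$ iff every preferred $\varphi$-model of size $n$ satisfies $\psi$;
- $\varphi\mathrel{|\!\sim}\psi$ iff $\varphi\mathrel{|\!\sim}_n\psi$ for all $n\ge1$;
- $\varphi\mathrel{|\!\sim}_\infty\psi$ iff $\varphi\mathrel{|\!\sim}_n\psi$ for all but finitely many $n$.

To see the connection with possibility theory, fix a domain of size $n$. Let $\pi(\omega)$ be $0$ if $\omega$ violates a strict formula, and otherwise a positive, strictly decreasing function of $c(\omega)$. Then $\varphi\mathrel{|\!\sim}_n\psi$ iff $\Pi(\varphi)=0$ or $\Pi(\varphi\wedge\psi)>\Pi(\varphi\wedge\neg\psi)$. Hence each $\mathrel{|\!\sim}_n$ is rational, and $\mathrel{|\!\sim}$ and $\mathrel{|\!\sim}_\infty$ are preferential, in the sense of [16]. The least specific distribution used in [3, 11] records only the position of the first nonzero component of $c(\omega)$, so $\pi$ refines it.

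For example, let $\Phi$ consist of the default $(A(x)\leftrightarrow\neg A(y),\mathrm N0.5)$. If $A$ has $k$ elements, the cost is $k^2+(n-k)^2$. Thus $\mathrm{opt}_\top(n)=\lceil n^2/2\rceil$, which shows both quadratic growth and periodicity.

The logic $\mathcal C^2$ has the variables $x,y$, unary and binary predicates, constants, equality, and the quantifiers $\exists^{\ge k}$, $\exists^{\le k}$, $\exists^{=k}$ with $k$ in binary. In proofs we replace constants by unary predicates that are required to be singletons.

We need two facts from integer programming. A *linear set* is a set $b+\mathbb Nr_1+\dots+\mathbb Nr_k\subseteq\mathbb N^d$. The vectors $r_i$ are its *periods*, and its *entries* are the coordinates of $b$ and the $r_i$.

**Proposition 2.1 (Eisenbrand and Shmonin [9])** *A nonnegative integer combination of vectors in $\mathbb Z^d$ whose entries have absolute value at most $M$ is also such a combination of at most $2d\log_2(4dM)$ of these vectors.*

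**Proposition 2.2 (cf. [25, Chapters 16 and 17])** *Consider a system of linear equations in $k$ unknowns whose coefficients and right-hand sides are integers of at most $\beta$ bits. Its set of solutions in $\mathbb N^k$ is a finite union of linear sets, each with at most $k$ periods and with entries of $O(k(\beta+\log k))$ bits.*

We recall the argument. The cone $\{(w,u)\ge0\mid Aw=bu\}$ is generated by integer vectors bounded by subdeterminants. For a solution $w$, write $(w,1)$ as a positive combination of at most $k+1$ generators. Those with $u>0$ have coefficient at most $1$. Subtracting the integer parts of the multiples of the others leaves a small solution. Given the bounds, the linear sets can be listed by exhaustive search.

## 3 A Reduction to Classical Entailment

Throughout this section $\Phi$ and $\varphi$ are formulated in $\mathcal C^2$. We construct a sentence $\varphi^*$ such that $\varphi\mathrel{|\!\sim}\psi$ iff every finite model of $\varphi^*$ satisfies $\psi$. We first express the optimal cost as the minimum of a quadratic function on a union of linear sets, and then determine where that minimum is attained. If $s$ is the length of the input, *exponential* means at most $2^{s^{O(1)}}$, and *doubly exponential* means at most $2^{2^{s^{O(1)}}}$.

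Let $O$ be a new singleton predicate. For each default $p_j$ we introduce a binary predicate $V_j$ and define $V_j(x,y)$ to be equivalent to

$$\neg p_j(x,y),\qquad x=y\wedge\neg p_j(x),\qquad\text{or}\qquad x=y\wedge O(x)\wedge\neg p_j,$$

according as $p_j$ has two, one, or no free variables. The number of pairs in $V_j$ is then the number of exceptions to $p_j$.

Let $\theta$ be the conjunction of these definitions, $\varphi$, and the closures of the strict formulas. The usual Scott transformation (see [23, Lemma 1]) produces in polynomial time a sentence

$$\Theta=\forall x\,\chi_1\ \wedge\ \forall x\forall y\,(x\ne y\to\chi_2)\ \wedge\ \bigwedge_{h}\forall x\,\exists^{=C_h}y\,(x\neq y\wedge f_h(x,y)).$$

Here $\chi_1,\chi_2$ are quantifier-free, the $f_h$ are binary predicates, and $C:=\sum_hC_h\ge1$. The sentence $\Theta$ entails $\theta$, and every model of $\theta$ of size greater than $C$ can be expanded to a model of $\Theta$. (The basic step replaces $\exists^{\ge k}y\,(x\ne y\wedge\chi)$ by a new atom $P(x)$. It adds predicates $f,g$ with exactly $k$ and $k-1$ successors, subject to $P(x)\wedge f(x,y)\to\chi$ and $\neg P(x)\wedge\chi\to g(x,y)$ for $x\ne y$.)

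A *1-type* $t$ is a complete atomic description of one element. A *2-type* $\tau$ is such a description of an ordered pair of distinct elements. It includes the 1-types of its two ends, and $\tau^{-1}$ denotes the type of the reversed pair. We consider only types that satisfy $\chi_1$ at each end and $\chi_2$ in both directions.

A 2-type $\tau$ is a *message* if it contains some $f_h(x,y)$. A message is *two-way* if $\tau^{-1}$ is also a message, and *one-way* otherwise. If neither $\tau$ nor $\tau^{-1}$ is a message, $\tau$ is *silent*. In a model of $\Theta$, each element sends at most $C$ messages.

The *profile* $z$ of a model lists the number $z_t$ of elements of each 1-type $t$ and the number $z_\tau$ of ordered pairs of each message type $\tau$. Its dimension is exponential, and its *size* is $|z|=\sum_tz_t$. Let $Z$ be the set of profiles of models of $\Theta$.

Let $c(t)\in\mathbb N^m$ be the cost contributed by the atoms $V_j(x,x)$ in $t$. Let $c(\tau)=c(\tau^{-1})$ be the cost contributed by the atoms $V_j(x,y)$ and $V_j(y,x)$ in $\tau$. Define $\sigma(t,t')$ as the least cost of a silent type with ends $t,t'$, or $0$ if there is none. We write $\sigma(\tau)$ for the value of $\sigma$ at the ends of $\tau$. A model is *thrifty* if $c(\tau)=\sigma(\tau)$ for every silent type $\tau$ occurring in it. Put

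$$F(z)=\sum_tz_t\bigl(2c(t)-\sigma(t,t)\bigr)+\sum_{t,t'}z_tz_{t'}\,\sigma(t,t')+\sum_\tau\varepsilon_\tau z_\tau\bigl(c(\tau)-\sigma(\tau)\bigr),$$

where $\varepsilon_\tau$ is $1$ for two-way and $2$ for one-way messages. The components $F_1,\dots,F_m$ of $F$ are integer polynomials of degree at most two. We call $z\in Z$ *optimal* if it minimizes $F$ lexicographically among the profiles of its size.

**Lemma 3.1** *Let $n>C$. The preferred $\varphi$-models of size $n$ are exactly the reducts of the thrifty models of $\Theta$ that have an optimal profile $z$ of size $n$. Their cost is $F(z)/2$.*

*Proof.* The $\varphi$-models of size $n$ are the reducts of the models of $\Theta$ of size $n$, with the same costs. Twice the cost of a model of $\Theta$ is the sum of $2c(t)$ over its elements and of $c(\tau)$ over its ordered pairs of distinct elements. Charge $\sigma$ to every ordered pair and correct the charge on the pairs that are not silent. In a thrifty model this gives $F(z)$.

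In an arbitrary model, replace each silent type by a cheapest silent type with the same ends. The result is a thrifty model of $\Theta$ with the same profile. The lexicographic order is compatible with addition, so the cost strictly decreases unless the model was already thrifty. □

The next lemma adapts the construction of [23]. We give the proof because we need the message counts and the bounds.

**Lemma 3.2** *In doubly exponential time one can write $Z$ as a finite union of linear sets, each with exponentially many periods and with entries of exponentially many bits. Every period has positive size.*

*Proof.* Let $T$ be the number of 1-types. A *frame* is a nonempty set of at most $4C(C^2+1)T$ *classes*. Each class is labelled with a 1-type and marked *single* or *large*. We require that the labels of any two large classes, equal or not, are the ends of some silent type.

A *star* of class $u$ is a multiset of at most $C$ *items* $(v,\tau)$. The *target* $v$ of an item is a class, and $\tau$ is a message from the label of $u$ to the label of $v$. We require:

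- (S1) For each $h$, exactly $C_h$ items contain $f_h(x,y)$.
- (S2) The targets of the two-way items differ from each other and from $u$.
- (S3) No single class is the target of two items. If $u$ is single, it is not the target of any item.

Take an unknown $w_S\in\mathbb N$ for each star $S$ of each class. Let $N_u$ be the sum of the unknowns of class $u$. Let $E(u,v,\tau)$ be the number of items $(v,\tau)$ in the stars of class $u$, where $S$ is counted $w_S$ times. Consider the following linear system.

- (E1) $N_u=1$ if $u$ is single, and $N_u\ge4C$ if $u$ is large.
- (E2) $E(u,v,\tau)=E(v,u,\tau^{-1})$ for two-way $\tau$.
- (E3) For single $u$ and $v\ne u$, the sum of $E(u,v,\tau)$ over the one-way $\tau$ is at most the sum of $w_S$ over the stars $S$ of class $v$ that have no item with target $u$. Equality is required if no silent type connects the labels of $u$ and $v$.

Counting labels and items maps a solution linearly to a vector $z$. We claim that, as the frame varies, these vectors are exactly the members of $Z$.

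*From models to solutions.* The graph of two-way messages has degree at most $C$. Colour it with $C^2+1$ colours so that elements at distance one or two get different colours. Group the elements by 1-type and colour, and split each group of fewer than $4C$ elements into singletons. The resulting groups are the classes, and the star of an element lists the messages it sends.

Conditions (S1)–(S3), (E1), and (E2) are immediate. For (E3), an element that sends no message to the member of $u$ either receives a one-way message from it or forms a silent pair with it. Finally, messages occupy at most $C(N_u+N_v)<N_uN_v$ of the pairs between two distinct large classes, and at most $CN_u<N_u(N_u-1)/2$ of the pairs inside one. Hence the silent types required of a frame exist.

*From solutions to models.* Create $w_S$ elements for each star $S$, with the 1-type of its class. We assign 2-types in five steps.

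1. For each two-way $\tau$, use (E2) to match the elements of $u$ that have the item $(v,\tau)$ with the elements of $v$ that have the item $(u,\tau^{-1})$. The same matching serves both directions. By (S2), no loop arises and no pair is used twice.
2. Realize the one-way items with a single target. By (S3), these are not loops and do not clash with step 1. By (E3), two single classes do not have one-way items for each other.
3. Realize the one-way items from a single class $u$ to a large class $v$, choosing distinct elements of $v$ that have no item with target $u$. There are enough by (E3), and these pairs are still unused.
4. Split each large class into parts $0,1,2$ of at least $C$ elements each. An element $a$ in part $i$ realizes its one-way items with large target $v$ in part $i+1 \pmod 3$ of $v$. In this step the members of that part send only to parts numbered $i+2$. Hence they can already be joined to $a$ only through the at most $C-1$ other items of $a$, and an unused pair is always available.
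5. Give silent types to the remaining pairs. They exist between large classes by the definition of a frame. If a single class is involved and no silent type exists, equality in (E3) ensures that no pair remains.

Every element sends exactly the messages in its star. By (S1) we have a model of $\Theta$, which proves the claim.

With slack variables, each system consists of exponentially many equations, with coefficients bounded by $4C$, in doubly exponentially many unknowns. Append the rows defining $z$ and apply Proposition 2.1 to the columns. Every profile then comes from a solution with only exponentially many nonzero unknowns. There are doubly exponentially many choices of a frame and such a set of unknowns. For each choice, apply Proposition 2.2 and map the resulting linear sets to profiles. A period of size zero adds no star, so it is the zero vector and can be dropped. □

We now come to the central step. It uses both that the degree is at most two and that only one quantity, the size, is held fixed.

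**Lemma 3.3** *Let $L\subseteq\mathbb N^d$ be a linear set with $k$ periods, all of positive size, and let $G$ be an integer polynomial of degree at most two. One can compute finitely many linear sets $L'\subseteq L$, each with at most $k$ periods, all of positive size, and polynomials $g_{L'}\in\mathbb Q[n]$ of degree at most two, such that*

1. *$G(z)=g_{L'}(|z|)$ for all $z\in L'$;*
2. *every $z\in L$ that minimizes $G$ among the points of $L$ of its size belongs to some $L'$.*

*If $D\ge\max\{d,k,2\}$ and the input numbers have at most $\beta$ bits, the output numbers have $\beta D^{O(1)}$ bits and the running time is $2^{\beta D^{O(1)}}$.*

*Proof.* Let $L=b+\sum_i\mathbb Nr_i$, where we may assume $k\ge1$. Put

$$H(\lambda)=G\Bigl(b+\sum_i\lambda_ir_i\Bigr),\qquad a_i=|r_i|,\qquad A=\max_ia_i.$$

Call $\lambda\in\mathbb N^k$ a *minimizer* if it minimizes $H$ among the vectors in $\mathbb N^k$ with the same value of $a\cdot\lambda$. Let $v_{ij}=a_je_i-a_ie_j$, where the $e_i$ are the unit vectors, so that $a\cdot v_{ij}=0$. If $H_2$ is the homogeneous quadratic part of $H$, then

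$$H(\lambda\pm v_{ij})=H(\lambda)\pm\nabla H(\lambda)\cdot v_{ij}+H_2(v_{ij}).$$

If $\lambda$ is a minimizer and $\lambda_i,\lambda_j\ge A$, both $\lambda+v_{ij}$ and $\lambda-v_{ij}$ lie in $\mathbb N^k$. Therefore

$$|\nabla H(\lambda)\cdot v_{ij}|\le H_2(v_{ij}).\tag{1}$$

The expression $\nabla H(\lambda)\cdot v_{ij}$ is affine in $\lambda$ with integer coefficients, and the bound does not depend on $\lambda$.

Choose a set $I\subseteq\{1,\dots,k\}$, and let $j$ be its least member if it has one. Choose integers $0\le\gamma_i<A$ for $i\notin I$, and integers $\delta_i$ with $|\delta_i|\le H_2(v_{ij})$ for $i\in I$. These choices define a *cell*

$$W=\{\lambda\in\mathbb Q^k\mid\lambda_i=\gamma_i\text{ for }i\notin I,\ \ \nabla H(\lambda)\cdot v_{ij}=\delta_i\text{ for }i\in I\}.$$

There are finitely many cells. By (1), every minimizer $\lambda$ lies in a cell with $I=\{i\mid\lambda_i\ge A\}$.

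Fix a cell and put $\ell(\lambda)=\sum_{i\in I}\delta_i\lambda_i/a_j$. Let $\lambda,\lambda'\in W$ satisfy $a\cdot\lambda=a\cdot\lambda'$. The difference $u=\lambda-\lambda'$ vanishes outside $I$ and satisfies $a\cdot u=0$, so $u=\sum_{i\in I}(u_i/a_j)v_{ij}$. Since $H$ is quadratic,

$$H(\lambda)-H(\lambda')=\tfrac12\bigl(\nabla H(\lambda)+\nabla H(\lambda')\bigr)\cdot u=\ell(\lambda)-\ell(\lambda').\tag{2}$$

Within a cell it therefore suffices to minimize the linear function $\ell$.

By Proposition 2.2, $W\cap\mathbb N^k$ is a finite union of sets $\{\lambda^0+\sum_i\mu_i\rho_i\mid\mu_i\in\mathbb N\}$, each with at most $k$ nonzero periods $\rho_i$. A set without periods is a point and already has property 1. For any other set, put $a'_i=a\cdot\rho_i\ge1$ and $A'=\max_ia'_i$. Let $J$ be the set of indices at which $\ell(\rho_i)/a'_i$ is least, and fix $l\in J$.

Suppose that $i\notin J$ and $\mu_i\ge A'$. Replacing $a'_l$ copies of $\rho_i$ by $a'_i$ copies of $\rho_l$ preserves the size and lowers $\ell$. By (2) it lowers $H$. A minimizer thus has $\mu_i<A'$ for all $i\notin J$.

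Fix these coefficients in all possible ways. We obtain linear sets with periods $\rho_i$, $i\in J$, and taken over all cells they contain all minimizers. The rational affine hull of each such set lies in $W$, and on this hull $\ell$ is determined by the size. By (2), so is $H$. Evaluating $H$ on the line through the base point in direction $\rho_l$ expresses it as a polynomial of degree at most two in the size. The images of these sets under $\lambda\mapsto b+\sum_i\lambda_ir_i$ are the required sets $L'$.

For the bounds, the numbers defining a cell have $O(\beta+\log D)$ bits. By Proposition 2.2, all later numbers have $\beta D^{O(1)}$ bits. Each output set is determined by the choice of $D^{O(1)}$ such numbers, and all choices can be enumerated within the stated time. □

Property 1 allows us to apply the lemma repeatedly, once for each degree.

**Lemma 3.4** *In doubly exponential time one can compute linear sets $L_1,\dots,L_M\subseteq Z$ and vectors $g_1,\dots,g_M$ of polynomials of degree at most two, such that $F(z)=g_i(|z|)$ on $L_i$ and every optimal profile lies in some $L_i$. All entries and coefficients have exponentially many bits, and all periods have positive size.*

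*Proof.* Start with the sets of Lemma 3.2. In round $j=1,\dots,m$, apply Lemma 3.3 with $G=F_j$ to every current set. Before round $j$, the components $F_1,\dots,F_{j-1}$ are constant on the points of a given size in any current set $L$. Hence an optimal profile in $L$ minimizes $F_j$ among the points of $L$ of its size, and it survives the round.

The dimension and the number of periods stay below an exponential bound $D$. The bit length grows altogether by a factor $D^{O(m)}$, which is exponential because $m\le s$. The time bound follows. □

**Theorem 3.5** *Let $\Phi$ be a knowledge base and $\varphi$ a sentence, both in $\mathcal C^2$.*

1. *One can compute $n_0$ and $P\ge1$ such that, for $n\ge n_0$ in each residue class modulo $P$, either $\mathrm{opt}_\varphi(n)$ is always $\infty$ or it is given by a computable vector of polynomials of degree at most two.*
2. *One can compute a $\mathcal C^2$ sentence $\varphi^*$ with auxiliary predicates such that the reducts of its finite models are exactly the preferred $\varphi$-models. Hence, for every sentence $\psi$ without the auxiliary predicates, $\varphi\mathrel{|\!\sim}\psi$ iff $\varphi^*$ entails $\psi$ over finite models.*

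*Proof.* By Lemmas 3.1 and 3.4, for $n>C$ we have

$$2\,\mathrm{opt}_\varphi(n)=\min\{g_i(n)\mid L_i\text{ has a point of size }n\},\tag{3}$$

where $\min\emptyset=\infty$.

Suppose that $L_i$ has base $b$ and periods of sizes $a_1,\dots,a_k$, with $k\ge1$. By the elementary bound for the Frobenius problem, a number $n>|b|+(\max_ja_j)^2$ is the size of a point of $L_i$ iff $\gcd(a_1,\dots,a_k)$ divides $n-|b|$. Let $P$ be the product of these greatest common divisors over all $i$.

Choose $n_0>C$ above all these thresholds, above the sizes of the one-point sets $L_i$, and above the real roots of all nonzero components of the differences $g_i-g_j$. For $n\ge n_0$, the set of indices that attain the minimum in (3) depends only on $n$ modulo $P$. This proves the first statement.

It also shows that the optimal profiles of size at least $n_0$ are described by a finite disjunction of systems

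$$z=b+\sum_j\lambda_jr_j,\qquad|z|=n'+P\nu,\tag{4}$$

in unknowns $\lambda_j,\nu\in\mathbb N$. There is one system for each $n'\in[n_0,n_0+P)$ and each $L_i=b+\sum_j\mathbb Nr_j$ that attains the minimum at $n'$.

We express (4) in $\mathcal C^2$. The unknowns are at most $|z|$, so they can be represented by the cardinalities of new unary predicates. The constant $1$ is the cardinality of $O$. Each $z_t$ is the cardinality of a definable set, and $z_\tau$ is the sum of the cardinalities of the sets defined by $\exists^{\ge l}y\,(x\ne y\wedge\tau(x,y))$ for $1\le l\le C$. After repeating summands, every equation has the form $\sum_i|X_i|=\sum_j|Y_j|$.

Such an equation holds iff there is a bijection between the two disjoint unions. We describe the bijection by new binary predicates $B_{ij}\subseteq X_i\times Y_j$. For each $i$ and each $x\in X_i$, we require exactly one pair $(j,y)$ with $B_{ij}(x,y)$, and symmetrically for each $j$ and each $y\in Y_j$. These are $\mathcal C^2$ conditions.

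Thriftiness is a universal two-variable condition. By Lemma 3.1, its conjunction with $\Theta$ and the disjunction of the systems (4) describes the preferred models of size at least $n_0$. Up to isomorphism there are finitely many smaller preferred models, and they can be computed. Each can be described by giving its elements new singleton predicates. Let $\varphi^*$ be the disjunction of all these descriptions. □

**Corollary 3.6** *For $\Phi,\varphi,\psi$ in $\mathcal C^2$, the set $\{n\mid\varphi\mathrel{|\!\sim}_n\psi\}$ is ultimately periodic, and a description of it can be computed. The problems $\varphi\mathrel{|\!\sim}\psi$ and $\varphi\mathrel{|\!\sim}_\infty\psi$ belong to coN2ExpTime.*

*Proof.* The relation $\varphi\mathrel{|\!\sim}_n\psi$ fails iff $\mathrm{opt}_{\varphi\wedge\neg\psi}(n)=\mathrm{opt}_\varphi(n)\ne\infty$. Compute the lists of Lemma 3.4 for $\varphi$ and for $\varphi\wedge\neg\psi$. Choose $n_0$ and $P$ as above for both lists together. From $n_0$ on, failure depends only on $n$ modulo $P$.

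The number $n_0$ can be chosen doubly exponential, and $P$ has doubly exponentially many bits. To refute $\mathrel{|\!\sim}$, guess $n<n_0+P$. To refute $\mathrel{|\!\sim}_\infty$, require also $n\ge n_0$. Both optima at $n$ can be computed in doubly exponential time. If $n\le C$, enumerate all interpretations. Otherwise use (3), and test whether $L_i$ has a point of size $n$ by dynamic programming if $n<n_0$ and by divisibility if $n\ge n_0$. □

## 4 Limits of the Reduction

### 4.1 A matching lower bound

The following proof stores a tiling in the residues of the domain size. This kind of encoding goes back to Stockmeyer and Meyer [26]. The use of primes between cubes is taken from Haase [10].

**Theorem 4.1** *For $\mathcal C^2$, the problems $\varphi\mathrel{|\!\sim}\psi$ and $\varphi\mathrel{|\!\sim}_\infty\psi$ are coN2ExpTime-complete. Hardness holds with a single default.*

*Proof.* There is a domino system for which the following problem is N2ExpTime-complete [6, Section 6.1]: given a word of $s$ tiles, can the $N\times N$ torus, $N=2^{2^s}$, be tiled so that its first row begins with this word? We may assume that $s$ is large. Number the tiles and the $N^2$ squares starting from $0$.

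By Ingham's theorem [12] there is a prime between any two sufficiently large consecutive cubes. Call the primes in $[(N+i)^3,(N+i+1)^3)$ the primes of square $i$. Put $\ell=2^{s+5}$. All these primes exceed $\ell$ and the number of tiles, and a product of two of them is less than $2^\ell$.

Call $n$ *good* if, for each square, the residues of $n$ modulo the primes of that square all equal the same tile, and these tiles form a solution. If there is no solution, no number is good. If there is one, infinitely many numbers are good by the Chinese remainder theorem.

If $n$ is not good, one of four defects occurs: a residue is not a tile, two primes of one square disagree, two adjacent tiles do not match, or the initial word is violated. Each defect is witnessed by a congruence $n\equiv R\pmod M$ with $0\le R<M$, where $M$ is one of the primes or a product of two different ones. A nondeterministic machine can recognize the witnessing pairs $(M,R)$ in time polynomial in $\ell$.

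We construct a sentence $B$ of length polynomial in $s$. Its first part says that some $n_1=2^{O(s)}$ elements form the table of an accepting computation of this machine on some input $(M,R)$. This is the standard two-variable encoding, in which unary predicates carry binary addresses [6]. Let $M_j$ and $R_j$, $j<\ell$, be the bits of the input.

The second part says that $n=QM+R$ for some $Q\in\mathbb N$. With further unary predicates carrying binary indices, it describes two families $K_0,\dots,K_{\ell-1}$ and $T_1,\dots,T_\ell$. The sets within a family are disjoint, but the families may overlap each other and the table. Let $T_0$ be the whole domain. We require that all $K_j$ have the same cardinality $Q$, that $T_\ell$ is empty, and that

$$|T_j|=2|T_{j+1}|+M_j|K_j|+R_j\qquad(j<\ell).$$

For the last condition, split $T_j$ into four parts and use one bijection for each. Equality and succession of indices are expressible by short quantifier-free formulas, and one quantifier retrieves $M_j$ or $R_j$ from the table. Hence a fixed number of binary predicates provides the bijections for all $j$ at once, with $j=0$ treated separately. The conditions $|K_j|=|K_{j+1}|$ are expressed in the same way.

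The equations imply $n=QM+R$. Conversely, if $n=QM+R$, both families fit into the domain, since $\ell Q\le n$ and $|T_j|\le n/2^j$. Thus, for $n\ge n_1$, the sentence $B$ has a model of size $n$ iff $n$ is not good.

Let $p=\exists x\,U(x)$ with $U$ new, let $\Phi=\{(p,\mathrm N0.5)\}$, and let $\varphi=(p\to B)\wedge\exists^{\ge n_1}x\,(x=x)$. Then $\varphi\mathrel{|\!\sim}_np$ iff $n<n_1$ or $n$ is not good. Both $\varphi\mathrel{|\!\sim}p$ and $\varphi\mathrel{|\!\sim}_\infty p$ therefore hold iff there is no tiling. □

### 4.2 Undecidable extensions

For closed possibilistic formulas, decidability transfers from any classical language [11]. No such general statement holds when exceptions are counted: it fails for monadic logic. We use the undecidability of the question whether integer polynomials $h_1,\dots,h_r$ of degree at most two have a common zero in $\mathbb N^k$ [19].

**Theorem 4.2** *The problems $\top\mathrel{|\!\sim}\psi$ and $\top\mathrel{|\!\sim}_\infty\psi$ are undecidable for defaults with three variables. This holds even if all predicates are unary, the defaults contain neither quantifiers nor equality, there are no strict formulas, and $\psi$ has a single existential quantifier.*

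*Proof.* We write a unary predicate and its cardinality with the same letter. The default $\neg(X(x)\wedge Y(y)\wedge Z(z))$ has $XYZ$ exceptions, and its negation has $n^3-XYZ$. The same works with fewer factors, and a tautology supplies a factor $n$. Hence every integer polynomial of degree at most three in $n$ and the cardinalities can be made the cost at one degree, up to a summand that depends only on $n$.

We build a knowledge base that runs a program. Each instruction introduces a new predicate $X$ and a new degree below all earlier ones. Inductively, the earlier degrees force every earlier predicate to have one cardinality, determined by $n$, and impose nothing else. There are two kinds of instruction.

- $X:=[h]$, where $h$ has degree at most two in $n$ and the earlier values, and $[h]$ is the member of $\{0,\dots,n\}$ nearest to $h$. The cost $X^2-2hX$ has $[h]$ as its only minimizer.
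- $X:=\lfloor\sqrt Y\rfloor$, where $Y$ is $n$ or an earlier value. Use the cost $X(X+1)(2X+1)-(6Y+3)X$. Passing from $X-1$ to $X$ changes it by $6X^2-6Y-3$, which is negative if $X^2\le Y$ and positive otherwise.

Put $Y_0=n$, and for $i=1,\dots,k$ execute

$$S_i:=\lfloor\sqrt{Y_{i-1}}\rfloor,\qquad X_i:=[Y_{i-1}-S_i^2],\qquad Y_i:=[S_i-X_i].$$

If $Y_{i-1}=(u+v)^2+u$ with $u,v\in\mathbb N$, then $X_i=u$ and $Y_i=v$. Since $Y_k$ is arbitrary, every tuple in $\mathbb N^k$ occurs as $(X_1,\dots,X_k)$ for infinitely many $n$.

Finally, execute $U_j:=[h_j(X_1,\dots,X_k)]$ and $U'_j:=[-h_j(X_1,\dots,X_k)]$ for all $j$. Let $\psi=\exists x\bigvee_j(U_j(x)\vee U'_j(x))$. Then $\top\mathrel{|\!\sim}_n\psi$ fails iff the tuple computed from $n$ is a common zero. So both entailments hold iff there is no common zero. □

Two familiar variations of the semantics are undecidable already with two variables.

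**Theorem 4.3** *For two-variable knowledge bases with unary predicates, $\mathrel{|\!\sim}$ and $\mathrel{|\!\sim}_\infty$ become undecidable under either of the following changes.*

1. *Only models with the same domain that agree on a given set of predicates are compared.*
2. *Degrees are incomparable, that is, a model is preferred if its cost is minimal in the componentwise order among the models of its size.*

*Proof.* Take predicates $X_1,\dots,X_k$ and sentences $p_j=\exists x\,U_j(x)$ and $p'_j=\exists x\,U'_j(x)$, which we read as numbers $0$ or $1$. Use defaults of the form $\neg(p_j\wedge X_i(x)\wedge X_{i'}(y))$, their analogues with $p'_j$ or with fewer factors, and their negations. With these we make the cost at one degree equal to

$$\sum_j(p_j-p'_j)\,h_j(X_1,\dots,X_k),$$

up to a function of $n$. For given cardinalities $X_i$, its minimum is $-\sum_j|h_j|$. A model in which all $p_j,p'_j$ are false attains this minimum iff all $h_j$ vanish.

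For the first claim, fix the predicates $X_i$. Then $\bigvee_j(p_j\vee p'_j)$ is entailed, in either sense, iff there is no common zero. For the second, add the defaults $X_i(x)$ and $\neg X_i(x)$, each with a degree of its own. Comparable models of equal size now agree on the cardinalities $X_i$, and the same argument applies. □

## 5 Open Defaults in Terminological Logics

### 5.1 Defaults with given degrees

An $\mathcal{ALCN}$ concept translates into a $\mathcal C^2$ formula with one free variable. This remains true if one adds qualified number restrictions, inverse roles, nominals, and Boolean operations on roles. We read a possibilistic axiom $(C\to D,\mathrm N\alpha)$ as the open formula $(C(x)\to D(x),\mathrm N\alpha)$. We also admit *role axioms*, which are Boolean combinations of formulas $R(x,y)$, $C(x)$, and $D(y)$. Assertions are closed formulas, and the unique name assumption is strict. Corollary 3.6 gives the following result.

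**Proposition 5.1** *For necessity-valued concept axioms, role axioms, and assertions in these languages, it is decidable whether an axiom or assertion holds in all preferred finite models.*

Our first example modifies one from [11]. Take the defaults

$$\begin{aligned}
&(\exists\text{owns.porsche}\to\text{rich}\sqcup\text{fanatic},\ \mathrm N0.8),\\
&(\text{Tom}:\neg\text{fanatic},\ \mathrm N0.7),\\
&(\text{rich}\to\text{golfer},\ \mathrm N0.6).
\end{aligned}$$

Suppose it is certain that Tom and Ann own Porsches, that Ann is neither rich nor a fanatic, and that Tom has a rich friend. With closed axioms the inconsistency degree is $\mathrm N0.8$, and none of the three defaults supports a nonmonotonic conclusion. With open axioms the optimal cost is $(1,0,0)$ whenever the domain can hold the named objects. Ann is the only exception, and Tom is a golfer. We also obtain $\text{Tom}:\exists\text{friend.golfer}$, although the friend has no name.

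The second example is the familiar one of elephants and their keepers, which needs a default about pairs:

$$\begin{aligned}
&(\text{likes}(\text{Clyde},\text{Fred}),\ \mathrm N0.9),\\
&(\text{elephant}(x)\to\neg\text{likes}(x,\text{Fred}),\ \mathrm N0.7),\\
&(\text{elephant}(x)\wedge\text{keeper}(y)\to\text{likes}(x,y),\ \mathrm N0.5).
\end{aligned}$$

Let Clyde and Dumbo be elephants, and Fred and Sue keepers. For $n\ge4$ the optimal cost is $(0,1,1)$. Clyde likes Fred, Dumbo does not, and both like Sue. Because all predicates vary, it also follows that there are no further elephants, since each would add an exception.

### 5.2 Degrees derived from specificity

In [3, 15] the priorities of defaults are computed rather than given. Our results extend to this case. Consider finitely many open conditionals "if $p$ then normally $q$", together with strict sentences that include the unique name assumption for all constants in use. Fix a domain of size $n$ and an interpretation of the constants. The *worlds* are the corresponding models of the strict sentences.

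An instance of a conditional is *tolerated* by a set of instances if some world satisfies its $p\wedge q$ and satisfies the material implications of all members of the set [21]. The instances tolerated by the set of all instances get rank $0$. They are removed, the instances tolerated by the remainder get rank $1$, and so on. Instances that never get a rank are made strict. The *lexicographic closure* [15] minimizes the numbers of violated instances, starting with the highest rank. Both the ranks and the preferred worlds may depend on $n$.

**Proposition 5.2** *Let the conditionals, the strict sentences, $\varphi$, and $\psi$ be in $\mathcal C^2$. The set of $n$ for which the lexicographic closure infers $\psi$ from $\varphi$ is ultimately periodic and can be computed. In particular, it is decidable whether the inference holds over all finite domains.*

*Proof.* Split each conditional into finitely many *pieces*, according to the equalities that hold among its free variables and the constants. Add these equalities and inequalities to the antecedent. The permutations of the domain that fix the named elements act transitively on the instances belonging to a piece, and they preserve toleration. By induction on the rank, all instances belonging to a piece are therefore treated alike.

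A piece with antecedent $p$ and consequent $q$ is tolerated by a set $\Delta$ of pieces iff

$$\exists\bar x\,(p\wedge q)\ \wedge\bigwedge_{(p',q')\in\Delta}\forall\bar x\,(p'\to q')$$

has a model of size $n$ that satisfies the strict sentences. There are finitely many such tests. By Theorem 3.5(1), each succeeds on a computable ultimately periodic set of sizes.

The sizes thus split effectively into finitely many ultimately periodic sets, on each of which the ranking of the pieces is constant. For each set, choose degrees that increase with the rank and make the unranked pieces strict. Intersect the set with the one provided by Corollary 3.6, and take the union of the results. □

## 6 Conclusion

Over finite domains, counting the exceptions to open possibilistic formulas gives a default inference that reaches unnamed individuals and pairs, and in which a default survives its exceptions. For $\mathcal C^2$ this inference reduces to classical entailment over finite models and is coN2ExpTime-complete. It remains decidable when the priorities are derived from specificity. Neither the bound of two variables nor the linear order of the possibilistic scale can be dropped.

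Several questions remain. The sentence $\varphi^*$ can be very large, and the lower bound uses more of $\mathcal C^2$ than $\mathcal{ALCN}$ provides, so weaker terminological logics may admit cheaper procedures. Transitive roles are not covered. Finally, we have not treated infinite domains, where plain cardinalities no longer register a single additional exception once there are infinitely many.
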